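# Random Scaling Inference for Distributed Contextual Bandits on Networks of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals that one agent of a distributed contextual bandit computes from its own iterates. Yan and Liu proved that the random scaling statistic of their ε-greedy gossip algorithm has a pivotal limit on a fixed network. We let the network depend arbitrarily on the horizon $t$. For strongly convex local losses and after a burn-in, we obtain the same limit under one explicit condition on the communication matrix. For constant learning and exploration rates, the condition is also necessary for validity in all admissible models. It holds for any number of agents under a fixed spectral gap, on symmetric vertex-transitive networks with no gap assumption, and on every network after the communication weights are damped. It fails on large stars, where coverage can tend to zero. Without a burn-in, and with only the average loss strongly convex, the original statistic remains valid for $t^{1-\delta}$ agents for every $\delta>0$, and the exponent $1$ is sharp.

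**Key words.** Distributed contextual bandit, random scaling, large networks, confidence intervals, distributed stochastic gradient descent

## 1 Introduction

In a distributed contextual bandit, $n$ agents observe contexts, choose arms and receive rewards. They learn a common reward parameter by exchanging estimates with their neighbors. Much of the literature concerns regret [9, 18]. An agent that acts on its estimate also needs to know how accurate that estimate is.

For a single agent, Chen et al. [6] prove asymptotic normality of averaged stochastic gradient descent (SGD) with inverse probability weights. Chang et al. [5] allow general weights, and Shen et al. [17] treat decaying exploration in linear models. Yan and Liu [20] introduce the distributed algorithm ε-DSGDCB. Their Theorem 3.1 shows that each agent can use random scaling [12, 13], which requires no variance estimate. In that theorem the network is fixed while $t\to\infty$. It therefore says nothing about systems that have more agents than rounds, or that mix too slowly to reach consensus.

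Growing networks have been studied for SGD without bandit feedback. With learning rates of order $t^{-\kappa}$, $\kappa\in(1/2,1)$, Gu and Chen [10] prove asymptotic normality of the average over time and agents when $n=o(t^{2\kappa-1})$, and relax this restriction by a one-step correction. Bonnerjee et al. [3] give Gaussian approximations whose errors depend on $n$. Both works allow different local minimizers, whereas the agents in [20] and here share the true parameter.

Closest to our setting, Li, Lei and Wu [14] study the last constant-step iterate of one agent. They show that it can be non-Gaussian on large networks. They calibrate it by resampling, using a common objective, a known symmetric communication matrix, and estimates of the curvature and the noise law.

Our contributions are the following.

- We prove the pivotal limit for any sequence of networks on which an explicit quantity $\Theta_t$ tends to zero (Theorem 3.1). Agents may have different contexts, losses and noise laws, and the network may be directed. Computing the interval requires no knowledge of the network.
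- For constant rates, we prove that the condition is necessary for every sequence of networks (Theorem 3.2).
- We verify the condition, with no restriction on $n$, under a fixed spectral gap, under symmetry, and for arbitrary damped networks (Section 4). With a fixed gap, the interval has the fully pooled length $(nt)^{-1/2}$ exactly when $n=O(t^{2\kappa})$.
- We extend the limit theorem for the unchanged algorithm and statistic of [20] from fixed $n$ to $n\le t^{1-\delta}$, and show that it can fail for $n\ge t$ (Theorem 3.3).

We use only uniformly integrable second moments, where [20] uses moments of order at least $2/(1-\kappa)$. Relaxed moment conditions are already known for other versions of SGD [15, 19]. What is new here is the dependence on the network.

Section 2 gives the setting and three lemmas. Section 3 contains the theorems and Section 4 the examples. The lemmas are proved in the Appendix.

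Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$, $e_j$ is a coordinate vector, and $J=\mathbf 1\mathbf 1^T/n$. Inequalities between vectors or matrices are entrywise, except for the semidefinite order $\succeq$. An $n\times n$ matrix acts blockwise on stacked vectors. The constants $c,C>0$ may change from line to line but do not depend on $t$ or on the network. $W$ is a standard Wiener process.

## 2 Problem Setting and Algorithm

There are $K$ arms and an unknown parameter $\beta^*\in\mathbb R^p$. Agent $j$ has mean reward $\mu_j(a,x;\beta^*)$, greedy rule $a_j(x;\beta)=\arg\max_a\mu_j(a,x;\beta)$ with ties broken in a fixed way, and loss $\ell_j(\beta;O)$, where $O=(X,A,Y)$. Contexts and potential rewards are i.i.d. over time and independent across agents. Write $\mathbb E^r$ for expectation when the arm is drawn uniformly, and put $L_j(\beta)=\mathbb E^r\ell_j(\beta;O)$. The communication matrix $M=[m_{jl}]$ is nonnegative and doubly stochastic.

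**Algorithm 1 (ε-DSGDCB [20]).** Set $\bar\beta_{j,0}=\beta_{j,0}$. In round $k\ge1$, each agent $j$ does the following.

1. Observe $X_{j,k}$. Draw the arm, independently of the other agents, with probabilities $\varepsilon_k/K+(1-\varepsilon_k)1\{a=a_j(X_{j,k};\bar\beta_{j,k-1})\}$. Let $\pi_{j,k}$ be the probability of the drawn arm.
2. Observe the reward and compute $g_{j,k}=\nabla\ell_j(\beta_{j,k-1};O_{j,k})/(K\pi_{j,k})$.
3. Set $\beta_{j,k}=\sum_l m_{jl}\beta_{l,k-1}-\gamma_kg_{j,k}$ and $\bar\beta_{j,k}=k^{-1}\sum_{l=1}^k\beta_{j,l}$.

We consider one such system for each horizon $t$. The number $n$, the matrix $M$, the local models, the rates and the agent $i$ of interest may all depend on $t$. The quantities $K,p,\beta^*$ and a unit vector $w$ are fixed. Initial values are deterministic and uniformly bounded. The exploration level $\varepsilon\in(0,1]$ may depend on $t$, and $(\varepsilon_k/\varepsilon)_k$ is a fixed positive sequence with limit $1$.

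**Assumption 2.1.** The following hold uniformly over all agents and horizons.

(i) $\nabla L_j=\mathbb E^r\nabla\ell_j$ and $\nabla L_j(\beta^*)=0$. With $H_j=\nabla^2L_j(\beta^*)$,
$$\|\nabla L_j(\beta)-H_j(\beta-\beta^*)\|\le C\|\beta-\beta^*\|^2 .$$

(ii) $\mathbb E^r\|\nabla\ell_j(\beta;O)-\nabla\ell_j(\beta';O)\|^2\le c_L^2\|\beta-\beta'\|^2$. With $G_j=\nabla\ell_j(\beta^*;O)$, the variables $\|G_j\|^2$ are uniformly integrable under $\mathbb E^r$.

(iii) $\mathbb E^r[\|G_j\|^21\{a_j(X;\beta)\ne a_j(X;\beta^*)\}]\to0$ as $\beta\to\beta^*$.

(iv) $\Omega_j:=\mathbb E^r[G_jG_j^T/(K\pi_j^*)]\succeq c\varepsilon^{-1}I$, where $\pi_j^*$ is the ε-greedy probability at $\beta^*$.

The equality $\nabla L_j(\beta^*)=0$ holds for least squares and quasi-likelihood losses in the shared reward model. Part (iii) is a no-ties condition. A condition of this kind is implicit in [20], where the conditional covariance of the gradient is treated as constant. For fixed $\varepsilon$, part (iv) is ordinary nondegeneracy.

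The next two assumptions are not used in Theorem 3.3.

**Assumption 2.2.** Each $L_j$ is $\mu$-strongly convex, and $m_{jj}\ge\underline m$, for fixed $\mu>0$ and $\underline m\in(0,1/2]$.

**Assumption 2.3.** The learning rates are nonincreasing, $\gamma_0=\gamma_1\le c_*\varepsilon$, and $\gamma_{k-1}/\gamma_k\le1+c_*\gamma_k$. Here $c_*>0$ is sufficiently small in terms of the preceding constants.

Assumption 2.2 replaces the global strong convexity and the spectral gap of [20], and its curvature requirement is stronger. Some local curvature is unavoidable on arbitrary networks, because data at distance greater than $t$ cannot reach an agent by time $t$. The condition on $m_{jj}$ can always be met by using $(I+M)/2$.

For $\lambda>0$ define
$$P_\lambda=\lambda\big((1+\lambda)I-M\big)^{-1}=\sum_{q\ge0}\frac{\lambda M^q}{(1+\lambda)^{q+1}},\qquad d_j(\lambda)=\sum_{q\ge0}\frac{\lambda\|e_j^TM^q\|^2}{(1+\lambda)^{q+1}},$$
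$$\sigma_i(\lambda)=\|e_i^TP_\lambda\|,\qquad \chi_i(\lambda)=\frac{(P_\lambda d(\lambda))_i}{\sigma_i(\lambda)} .\tag{2.1}$$
The matrix $P_\lambda$ is doubly stochastic, $d_j\le1$, and $\sigma_i\ge\max\{n^{-1/2},\lambda/(1+\lambda)\}$.

Row $i$ of $P_\lambda$ gives the weights with which agent $i$ pools data, so $\sigma_i^{-2}$ is its effective number of collaborators. The number $d_j$ measures the fluctuation of a single iterate of agent $j$. It is a normalized form of the local energy in [14]. Such fluctuations create bias when the gradient is nonlinear [8], and pooling does not reduce bias [21]. The ratio $\chi_i$ compares the pooled bias with the pooled noise.

Put $\Delta_{j,k}=\beta_{j,k}-\beta^*$ and $\xi_{j,k}=g_{j,k}-\nabla L_j(\beta_{j,k-1})$. Omitting $j$ denotes the stacked vector. Let $\mathcal F_k$ be the history through round $k$. For any function $\phi$,
$$\mathbb E[\phi(O_{j,k})/(K\pi_{j,k})\mid\mathcal F_{k-1}]=\mathbb E^r\phi,$$
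and $K\pi_{j,k}\ge c\varepsilon$. Hence, given $\mathcal F_{k-1}$, the $\xi_{j,k}$ are centered and independent over $j$, and
$$\mathbb E[\|\xi_{j,k}\|^2\mid\mathcal F_{k-1}]\le C(1+\|\Delta_{j,k-1}\|^2)/\varepsilon .\tag{2.2}$$

Under Assumptions 2.2 and 2.3, set
$$\lambda_k=\frac{\mu\gamma_k}8,\quad Q_k=M-4\lambda_kI,\quad D_k=\frac{\gamma_k}{\varepsilon}d(\lambda_k),\quad B_k=P_{\lambda_k}D_k,\quad \Pi_k=\prod_{l=1}^k(1-\lambda_l).$$
For small $c_*$ we have $Q_k\ge0$, $\gamma_k\le\underline m\mu/c_L^2$ and $(\gamma_{k-1}/\gamma_k)^3\le1+\lambda_k$. Also, $P_\lambda/\lambda$ and $d(\lambda)/\lambda$ are nonincreasing in $\lambda$. Thus, for $l\le k$,
$$D_l\le\frac{\gamma_l^2}{\gamma_k^2}D_k,\qquad B_l\le\frac{\gamma_l^3}{\gamma_k^3}B_k,\qquad \gamma_l^2\prod_{q=l+1}^k(1-\lambda_q)^2\le\frac{\gamma_k^2}{(1+\lambda_k)^{k-l}} .\tag{2.3}$$
The last inequality uses $(1+\lambda)(1-\lambda)^2\le(1+\lambda)^{-1}$.

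**Lemma 2.1 (Comparison).** Under Assumptions 2.2 and 2.3, suppose that vectors $a_k\ge0$ satisfy $a_0\le C\mathbf 1$ and
$$a_k\le Q_ka_{k-1}+C\gamma_k(D_k+B_k+\Pi_k\mathbf 1).$$
Then $a_k\le C'(B_k+\Pi_k\mathbf 1)$, where $C'$ depends only on $C$ and $\mu$.

**Lemma 2.2 (Local Error).** Under Assumptions 2.1–2.3,
$$\mathbb E\|\Delta_{j,k}\|^2\le C(D_{j,k}+B_{j,k}+\Pi_k)\le C(\gamma_k/\varepsilon+\Pi_k).$$

**Lemma 2.3 (Noise).** Let Assumption 2.1 hold, let $0\le s<t$, and put $N=t-s$. Suppose that $N\varepsilon\to\infty$ and
$$\frac1N\sum_{k=s}^{t-1}\max_j\big(\mathbb E\|\Delta_{j,k}\|^2+\mathbb E\|\bar\beta_{j,k}-\beta^*\|^2\big)\to0 .$$
For deterministic stacked vectors $u\ne0$, possibly depending on $t$, put $V=N\sum_ju_j^T\Omega_ju_j$. Then $V\asymp N\|u\|^2/\varepsilon$, and in $D[0,1]$,
$$V^{-1/2}\sum_{k=s+1}^{s+\lfloor Nr\rfloor}u^T\xi_k\Rightarrow W(r).$$

## 3 Statistical Inference

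Agent $i$ uses the rounds $s+1,\dots,t$. Let $N=t-s$ and $S_m=\sum_{k=s+1}^mw^T\Delta_{i,k}$, and define
$$T_t=\frac{S_t}{\mathcal R_t},\qquad \mathcal R_t^2=\frac1N\sum_{m=s+1}^t\Big(S_m-\frac{m-s}NS_t\Big)^2 .$$
The normalizer $\mathcal R_t$ does not involve $\beta^*$. For $s=0$, $T_t$ is the statistic of [20, Theorem 3.1], whose limit is
$$U=W(1)\Big[\int_0^1(W(r)-rW(1))^2dr\Big]^{-1/2}.$$
The resulting 95% interval for $w^T\beta^*$ is $N^{-1}\sum_{k=s+1}^tw^T\beta_{i,k}\pm6.747\,\mathcal R_t/N$ [1]. It is computed by the online recursion of [20], started in round $s+1$.

Call an array $(R_m)_{s\le m\le t}$ *negligible* if it is a sum of a fixed number of arrays, each satisfying $\max_m\|R_m\|_2=o(\sqrt V)$ or $\mathbb E\max_m|R_m|=o(\sqrt V)$. Then $R_t^2$ and $N^{-1}\sum_mR_m^2$ are $o_p(V)$. Suppose that Lemma 2.3 applies and
$$S_m=-\sum_{k=s+1}^mu^T\xi_k+\text{negligible}.\tag{3.1}$$
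By the continuous mapping theorem, $(S_t,\mathcal R_t)/\sqrt V$ then converges jointly to the numerator and denominator of $U$.

### 3.1 Arbitrary Networks

Write $\gamma=\gamma_t$ and $\lambda=\mu\gamma/8$. We require
$$\frac{\gamma_{s+1}}{\gamma}\to1,\qquad N\gamma\to\infty,\qquad\frac{s\gamma}{\log(1/\gamma)}\to\infty,\qquad\frac1s\sum_{k=1}^s\gamma_k=o(\varepsilon).\tag{3.2}$$
These conditions do not involve the network. For fixed $\varepsilon$ and $\kappa\in(1/2,1)$, both designs below satisfy (3.2) and Assumption 2.3 for large $t$.

- **Design A.** $\gamma_k\equiv t^{-\kappa}$ and $s=\lfloor t^{(1+\kappa)/2}\rfloor$. This discards a vanishing fraction of the rounds.
- **Design B.** The rates $\gamma_k=m_0(k+m_1)^{-\kappa}$ of [20], with $m_1$ large, and any window with $t^\kappa\ll N\ll t$.

For $h>0$ let
$$\Theta_t(h)=\gamma\sqrt{N/\varepsilon}\;\chi_i(h\gamma).$$

**Theorem 3.1.** Let Assumptions 2.1–2.3 and (3.2) hold. For any sequence of networks with $\Theta_t(\mu/8)\to0$,
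$$T_t\xrightarrow{d}U .$$
The length of the interval is of exact order $\sigma_i(\lambda)/\sqrt{N\varepsilon}$ in probability.

*Proof.* Let $\mathbf H=\operatorname{diag}(H_1,\dots,H_n)$, $A_k=M-\gamma_k\mathbf H$ and $r_{j,k}=\nabla L_j(\beta_{j,k-1})-H_j\Delta_{j,k-1}$. As in [16], we separate a linear part. Write $\Delta_k=\Delta_k'+\Delta_k''$, where
$$\Delta_k'=A_k\Delta_{k-1}'-\gamma_k\xi_k,\qquad\Delta_k''=A_k\Delta_{k-1}''-\gamma_kr_k,\qquad\Delta_0'=0,\quad\Delta_0''=\Delta_0 .$$
The norms of the blocks of $A_k$ are bounded by the entries of $Q_k$, whose row and column sums equal $1-4\lambda_k$. Hence $\|A_k\|\le1-4\lambda_k$.

*Step 1: the weights.* Put $e=e_i\otimes w$, $v_k=(I-A_k^T)^{-1}e$ and $u=\gamma v_t$. Let
$$u^0=\gamma((1+\lambda)I-M^T)^{-1}e,\qquad\text{so that }\|u^0\|=8\sigma_i(\lambda)/\mu .$$
The resolvent identity gives
$$u-u^0=(I-A_t^T)^{-1}(\lambda I-\gamma\mathbf H)u^0=((1+\lambda)I-M^T)^{-1}(\lambda I-\gamma\mathbf H)u .$$
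Both inverses have norm at most $1/\lambda$. Therefore $\|u\|\asymp\sigma_i(\lambda)$ and $V\asymp N\sigma_i(\lambda)^2/\varepsilon$.

In the same way, $\|v_k-v_l\|\le C|\gamma_l/\gamma_k-1|\,\|v_l\|$. By (3.2) and the monotonicity of the rates,
$$\max_{s<k\le t}\|\gamma_kv_k-u\|=o(\|u\|),\qquad\sum_{k=s+1}^{t-1}\|v_{k+1}-v_k\|=o(\|v_t\|).\tag{3.3}$$

*Step 2: the linear part.* Lemma 2.2 and (2.2) give $\mathbb E\|\xi_{j,k}\|^2\le C/\varepsilon$. The noise is orthogonal over rounds and over agents. By (2.3), every deterministic $f$ therefore satisfies
$$\mathbb E(f^T\Delta_k')^2\le\frac{C\|f\|^2}{\varepsilon}\sum_{l\le k}\gamma_l^2\prod_{q=l+1}^k\|A_q\|^2\le\frac{C\gamma_k\|f\|^2}{\varepsilon}.\tag{3.4}$$
The definition of $v_k$ gives $e^T\Delta_{k-1}'=v_k^T(\Delta_{k-1}'-\Delta_k')-\gamma_kv_k^T\xi_k$. Summing by parts, for $m>s$,
$$\sum_{k=s+1}^me^T\Delta_k'=-\sum_{k=s+1}^m\gamma_kv_k^T\xi_k+(v_{s+1}-e)^T\Delta_s'-(v_m-e)^T\Delta_m'+\sum_{k=s+1}^{m-1}(v_{k+1}-v_k)^T\Delta_k' .$$
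We have $\|e\|\le2\|v_t\|$. By (3.3) and (3.4), the last three terms have $L^2$ norm $O(\|u\|/\sqrt{\gamma\varepsilon})$. This is $o(\sqrt V)$ because $N\gamma\to\infty$. By (3.3), replacing $\gamma_kv_k$ with $u$ in the first term also makes a negligible error.

*Step 3: the nonlinear part.* We have $\mathbb E\|r_{j,k}\|\le C\mathbb E\|\Delta_{j,k-1}\|^2$. By Lemma 2.2 and (2.3), the vector $(\mathbb E\|\Delta_{j,k}''\|)_j$ satisfies the hypothesis of Lemma 2.1. Consequently,
$$\sum_{k=s+1}^t\mathbb E\|\Delta_{i,k}''\|\le CNB_{i,t}+C\lambda^{-1}\exp(-\lambda s).$$
The first term is $O(\Theta_t(\mu/8)\sqrt V)$. By (3.2) the second is $o(\lambda)$, and hence $o(\sqrt V)$, since $\sigma_i(\lambda)\ge\lambda/2$. This proves (3.1).

It remains to check the hypotheses of Lemma 2.3. Condition (3.2) gives $\gamma=o(\varepsilon)$, so $N\varepsilon\to\infty$. For $s\le k\le t$, Lemma 2.2 and Jensen's inequality bound both mean squared errors by
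$$C\Big(\frac1{s\varepsilon}\sum_{l\le s}\gamma_l+\frac1{s\lambda}\Big)\to0 .$$
The limit follows, and the length is of order $\sqrt V/N$. □

The proof never compares agent $i$ with the network average, so consensus is not needed. Averaging over time restores a Gaussian limit even where the last iterate is non-Gaussian [14]. Exploration may also vanish. In Design A with $\chi_i$ bounded, one may take $\varepsilon=t^{-\alpha}$ for any $0\le\alpha<2\kappa-1$, provided Assumption 2.1 (iv) holds.

### 3.2 Necessity of the Network Condition

**Theorem 3.2.** Let $\gamma_k\equiv\gamma$ and $\varepsilon_k\equiv1$, and let (3.2) hold. For each $h>0$ there is a scalar model, common to all agents and satisfying the conditions on the losses in Assumptions 2.1 and 2.2, with the following properties. For every sequence of networks with $m_{jj}\ge\underline m$:

(i) if $\Theta_t(h)\not\to0$, then $T_t$ does not converge in distribution to $U$;

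(ii) if $\Theta_t(h)\to\infty$, then $|T_t|\to\infty$ in probability, so the coverage tends to zero.

Thus, for these rates, the pivotal limit holds for all admissible models if and only if $\Theta_t(h)\to0$ for every $h>0$.

*Proof.* Let $\psi(x)=(\sqrt{1+x^2}-1)/2$ and $F'(x)=h(x+\psi(x))$. Take two arms, mean reward $F'(\beta)+1\{a=1\}$, standard normal errors $Z_{j,k}$, and $\beta^*=\beta_{j,0}=0$. Use the quasi-likelihood loss $F(\beta)-(Y-1\{A=1\})\beta$, and take $w=1$. The greedy arm never changes and $h/2\le F''\le3h/2$, so the assumptions hold.

With $\nu=h\gamma$ and $\psi$ applied coordinatewise,
$$\Delta_k=(M-\nu I)\Delta_{k-1}-\nu\psi(\Delta_{k-1})+\gamma Z_k .\tag{3.5}$$
For large $t$, the Jacobian of one step lies between the nonnegative matrices $M-\frac32\nu I$ and $M-\frac12\nu I$. In particular its norm is at most $1-\nu/2$. By Jensen's inequality and induction, $\mathbb E\Delta_{j,k}^2\le2\gamma/h$.

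Steps 1 and 2 of the preceding proof do not use $\Theta_t$. They apply here with $V=N\sigma_i(\nu)^2/h^2$, and so does Lemma 2.3. It remains to study $\Delta''$.

*Step 1: its fluctuation.* We can write $\sum_{k=s+1}^m\Delta_{i,k}''=-\sum_{l,j}c_{lj}\psi(\Delta_{j,l-1})$, where
$$c_{lj}=\nu\sum_{k=\max(l,s+1)}^m\big((M-\nu I)^{k-l}\big)_{ij}.$$
Since $\nu\sum_q(M-\nu I)^q=P_\nu$, we have $0\le c_{lj}\le(P_\nu)_{ij}$ and $\sum_lc_{lj}\le N(P_\nu)_{ij}$. Hence $\sum_{l,j}c_{lj}^2\le N\sigma_i(\nu)^2$.

By Young's convolution inequality, the Jacobian of the map from all the errors to the whole trajectory has norm at most $\gamma\sum_q(1-\nu/2)^q=2/h$. We apply the Gaussian Poincaré inequality $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ [4, Theorem 3.20]. Since $|\psi'(x)|\le|x|/2$,
$$\operatorname{Var}\sum_{k=s+1}^m\Delta_{i,k}''\le C\sum_{l,j}c_{lj}^2\,\mathbb E\Delta_{j,l-1}^2\le C\gamma V=o(V).$$

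*Step 2: its mean.* We have $\mathbb E\Delta_k''=\mathbb E\Delta_k$. Couple (3.5) with a copy started one round earlier and driven by the same subsequent errors. After $k$ rounds, each coordinate of their difference has expected absolute value at most $\gamma(1-\nu/2)^k$.

Therefore, as $k\to\infty$, the vectors $\mathbb E\Delta_k$ and $\mathbb E\psi(\Delta_k)$ have limits $b$ and $\bar\psi$, and $|\mathbb E\Delta_{i,k}-b_i|\le C(1-\nu/2)^k$. By (3.2), these errors sum to $o(\sqrt V)$ over $k>s$. Taking expectations in (3.5) gives $b=-P_\nu\bar\psi$. We have shown that
$$S_m=(m-s)b_i-\sum_{k=s+1}^mu^T\xi_k+\text{negligible}.\tag{3.6}$$

*Step 3: the size of the bias.* Bessel's inequality and Gaussian integration by parts give $\operatorname{Var}f(Z)\ge\|\mathbb E\nabla f(Z)\|^2$. With $M_1=M-\frac32\nu I$, it follows that
$$\liminf_k\operatorname{Var}\Delta_{j,k}\ge\gamma^2\sum_{q\ge0}\|e_j^TM_1^q\|^2 .$$
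Put $M_2=(1+\nu)^{-1/2}M$. Then $\|M_2-M_1\|\le C\nu$ and $\sum_q\|M_2^q\|\le C/\nu$. Apply Young's inequality to the identity
$$M_2^q=M_1^q+\sum_{l<q}M_1^l(M_2-M_1)M_2^{q-1-l}.$$
This yields
$$d_j(\nu)/\nu\le\sum_q\|e_j^TM_2^q\|^2\le C\sum_q\|e_j^TM_1^q\|^2 .$$
Thus $\liminf_k\mathbb E\Delta_{j,k}^2\ge c\gamma d_j(\nu)$. Note also that $\gamma d_j(\nu)\ge c\gamma^2$.

The variable $\Delta_{j,k}$ is a $C\sqrt\gamma$-Lipschitz function of the errors, and its mean is $O(\sqrt\gamma)$. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2L^2))$ [4, Theorem 5.6]. Hence $\mathbb E\Delta_{j,k}^6=O(\gamma^3)$. Since $\psi(x)\ge(x^2-x^6)/5$, we obtain $\bar\psi_j\ge c\gamma d_j(\nu)$ for large $t$. Therefore
$$\theta_t:=Nb_i/\sqrt V\le-c\,\Theta_t(h).$$

The linear drift in (3.6) cancels in $\mathcal R_t$. So $(S_t/\sqrt V-\theta_t,\ \mathcal R_t/\sqrt V)$ converges to the numerator and denominator of $U$. This proves (ii). In case (i), $P(T_t<0)$ exceeds $1/2$ by a fixed amount along a subsequence, whereas $U$ is symmetric. □

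### 3.3 Inference from the Full Path

We return to the statistic and learning rates of [20]. No single agent needs to identify $\beta^*$, and self-weights may vanish.

**Theorem 3.3.** Let Assumption 2.1 hold with $\varepsilon$ fixed. Let $n^{-1}\sum_jL_j$ be $\mu$-strongly convex, $\|M-J\|\le1-\rho$, and $\gamma_k=m_0(k+m_1)^{-\kappa}$. Here $\mu,\rho,m_0,m_1>0$ and $\kappa\in(1/2,1)$ are fixed. Take $s=0$.

If $n\le t^{1-\delta}$ for some $\delta>0$, then $T_t\xrightarrow{d}U$. The conclusion can fail when $n\ge t$.

*Proof.* Constants in this proof may depend on $\rho,m_0,m_1,\kappa$. A hat denotes the average over agents. Put $\tilde\Delta_k=(I-J)\Delta_k$, $a_k=\mathbb E\|\hat\Delta_k\|^2$ and $b_k=\mathbb E\|\tilde\Delta_k\|^2/n$.

*Step 1: average errors.* Strong convexity, Young's inequality, (2.2) and conditional independence across agents give
$$a_k\le(1-\mu\gamma_k)a_{k-1}+C\gamma_kb_{k-1}+C\gamma_k^2(a_{k-1}+b_{k-1}+1/n),$$
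$$b_k\le(1-\rho)b_{k-1}+C\gamma_k^2(1+a_{k-1}+b_{k-1}).$$
Adding the two shows that $a_k+b_k$ is bounded. The second then gives $b_k=O(\gamma_k^2)$.

By Chung's lemma [7], a nonnegative sequence with $x_k\le(1-ck^{-\kappa})x_{k-1}+Ck^{-\kappa-q}$ for large $k$, where $q>0$, is $O(k^{-q})$. Apply this separately to the forcing terms $\gamma_k^3$ and $\gamma_k^2/n$. We get $a_k=O(\gamma_k^2+\gamma_k/n)$.

*Step 2: individual errors.* Let $\alpha_k=\max_j\|\Delta_{j,k}\|_2$. We have
$$\tilde\Delta_k=(M^k-J)\Delta_0-\sum_{l=1}^k\gamma_l(M^{k-l}-J)g_l .\tag{3.7}$$
The rows of $M^q-J$ have $\ell^1$ norm at most $\varphi_q=\min\{2,\sqrt n(1-\rho)^q\}$, and $\sum_q\varphi_q=O(\log t)$.

Moreover, $\sum_{l\le k}\gamma_l\varphi_{k-l}\le C\gamma_k\log t$. For $k\le C_1\log t$ this follows from $\sum_{l\le k}\gamma_l\le Ck\gamma_k$. For larger $k$, with $C_1$ large, split the sum at $l=k/2$ and use the geometric bound on the first half. Thus
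$$\alpha_k\le\sqrt{a_k}+C_2\gamma_k(\log t)\Big(1+\max_{l<k}\alpha_l\Big).\tag{3.8}$$

We have $C_2\gamma_k\log t\le1/2$ from an index $k_1=O((\log t)^{1/\kappa})$ onward. Before that index, use the one-step bound $1+\alpha_k\le(1+C\gamma_k)(1+\alpha_{k-1})$. It gives
$$\alpha_k\le\exp\{C(\log t)^{(1-\kappa)/\kappa}\}=t^{o(1)},$$
because $\kappa>1/2$. By (3.8), the bound $t^{o(1)}$ persists after $k_1$. Substituting it back into (3.8),
$$\alpha_k\le t^{o(1)}\gamma_k+C\sqrt{\gamma_k/n}.\tag{3.9}$$
This verifies the hypotheses of Lemma 2.3. Take $u_j=\hat H^{-1}w/n$, so that $V\asymp t/n\ge t^\delta$.

*Step 3: disagreement.* Let $f$ be deterministic with $\sum_j\|f_j\|\le C$. In (3.7), split $g_l$ into its conditional mean and $\xi_l$. Use the row bounds for the former, and orthogonality with $\sum_q\|M^q-J\|\le1/\rho$ for the latter. For $m\le t$,
$$\Big\|\sum_{k=0}^mf^T\tilde\Delta_k\Big\|_2\le C\log t\Big(1+\sum_{l\le t}\gamma_l\alpha_{l-1}\Big)+C\Big(\sum_{l\le t}\gamma_l^2(1+\alpha_{l-1}^2)\Big)^{1/2}.$$
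By (3.9), this is at most $t^{o(1)}(1+t^{1/4}n^{-1/2})=o(\sqrt V)$.

*Step 4: the expansion.* With $r_{j,k}$ as before, averaging the update gives
$$\hat H\hat\Delta_{k-1}=\frac{\hat\Delta_{k-1}-\hat\Delta_k}{\gamma_k}-\hat\xi_k-\hat r_k-\frac1n\sum_jH_j\tilde\Delta_{j,k-1}.$$
Multiply by $w^T\hat H^{-1}$ and sum over $k\le m$. After summation by parts, the first term has $L^2$ norm $O(\log t+t^{\kappa/2}n^{-1/2})$ by Step 1. Next,
$$\sum_{k\le t}\mathbb E\|\hat r_k\|\le C\sum_{k<t}(a_k+b_k)=O(1+t^{1-\kappa}/n).$$
Both are $o(\sqrt V)$. Step 3 handles the last term and the difference between $\Delta_{i,k}$ and $\hat\Delta_k$. Shifting the index costs $O(1)$ in $L^2$. This proves (3.1), and hence the limit.

*Step 5: sharpness.* Use the model of Theorem 3.2 with $h=1$ and with $\psi$ replaced by $0$. Take $M=J$, $\beta_{j,0}=1$ and $\gamma_1\le1/2$. Then
$$\hat\Delta_k=(1-\gamma_k)\hat\Delta_{k-1}+\gamma_k\hat Z_k,\qquad\tilde\Delta_k=-\gamma_k\tilde\Delta_{k-1}+\gamma_k(I-J)Z_k .$$
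So $S_t$ is Gaussian with mean at least $1/2$.

The coefficients $\gamma_l\sum_{k\ge l}\prod_{q=l+1}^k(1-\gamma_q)$ are bounded [16, Lemma 1]. The coefficient of $(I-J)Z_l$ in $\sum_k\tilde\Delta_k$ is at most $2\gamma_l$ in absolute value. Hence $\operatorname{Var}S_t=O(t/n+1)$. If $n\ge t$, then $P(T_t>0)\ge1/2+c$, which excludes the limit $U$. □

## 4 Examples

**Proposition 4.1.** Let $0<\lambda\le1$ and $m_{jj}\ge\underline m$ for all $j$.

(i) If $\|M-J\|\le1-\rho$, then
$$\chi_i(\lambda)\le1+2/\rho,\qquad\max\{1/n,\lambda^2/4\}\le\sigma_i(\lambda)^2\le1/n+\lambda^2/\rho^2 .$$

(ii) If $M$ is symmetric and the permutations preserving $M$ act transitively, then $\chi_i(\lambda)\le1/(2\underline m)$.

(iii) For every $M$, $\chi_i(\lambda)\le1+(1-m_{ii})/\lambda$.

*Proof.* (i) We have $\|e_j^TM^q\|^2=1/n+\|e_j^T(M^q-J)\|^2$. Summing geometric series gives $d_j\le1/n+\lambda/\rho$ and $\|e_i^T(P_\lambda-J)\|\le\lambda/\rho$. Combine these with $\sigma_i\ge\max\{n^{-1/2},\lambda/2\}$.

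(ii) All $d_j$ are equal. The eigenvalues $x_l$ of $M$ lie in $[2\underline m-1,1]$, so $1-x_l^2\ge2\underline m(1-x_l)$. Therefore
$$d_j=\frac1n\sum_l\frac{\lambda}{\lambda+1-x_l^2}\le\frac{(P_\lambda)_{ii}}{2\underline m}\le\frac{\sigma_i}{2\underline m}.$$

(iii) Use $d_j\le1$. Since $(M^q)_{ii}\ge m_{ii}^q$, we also have $\sigma_i\ge\lambda/(\lambda+1-m_{ii})$. □

We now use Design A with fixed $\varepsilon$, so that $\Theta_t(h)\asymp t^{1/2-\kappa}\chi_i(ht^{-\kappa})$.

**Networks with a spectral gap.** Theorem 3.1 applies for every $n$ once $\rho\,t^{\kappa-1/2}\to\infty$. For fixed $\rho$, the length of the interval has order
$$\big(t\min\{n,t^{2\kappa}\}\big)^{-1/2}.$$
Beyond $t^{2\kappa}$ agents the length stops improving, but the coverage remains asymptotically exact.

**Symmetric networks.** Theorem 3.1 applies to lazy cycles, tori and hypercubes of every size, however small the gap. Because the sequence of networks is arbitrary, the convergence is uniform over this class.

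**Arbitrary networks.** Replace any $M$ by $(1-\eta)I+\eta M$ with $\eta=o(t^{-1/2})$. By part (iii), the interval is asymptotically exact, uniformly over all networks and agents. Collaboration is retained. If the original gap is fixed and $\eta=t^{-1/2}/\log t$, part (i) gives length of order $(nt)^{-1/2}$ for $n\le t^{2\kappa-1}/\log^2t$.

**Stars.** The order $t^{-1/2}$ of the damping is sharp. Join a hub $i$ to $t^2$ leaves by edges of weight $\eta'=\eta/t^2$, where $ct^{-1/2}\le\eta\le1/2$, and put the remaining weight on the diagonal. For $\lambda=ht^{-\kappa}$ and large $t$,
$$(P_\lambda)_{ii}=\frac{\lambda+\eta'}{\lambda+\eta+\eta'}\le\frac{2\lambda}\eta,\qquad\sigma_i\le(P_\lambda)_{ii}+\frac1t\le\frac{3\lambda}\eta .$$
Every leaf has $d_j\ge\lambda/(\lambda+2\eta')\ge1/2$. Since $\lambda/\eta\to0$, we get $\chi_i\ge\eta/(12\lambda)$ and $\Theta_t(h)\ge c\eta\sqrt t$. By Theorem 3.2, the pivotal limit fails at the hub. For $\eta=1/2$ its coverage tends to zero, although each network in the sequence is connected and has a positive spectral gap.

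## 5 Appendix

Lemmas 2.1 and 2.2 take the place of the split into average and consensus errors that is used on fixed networks [2, 20].

### 5.1 Proof of Lemma 2.1

The definition of $P_\lambda$ gives $MB_k=(1+\lambda_k)B_k-\lambda_kD_k$. By (2.3), $B_{k-1}\le(1+\lambda_k)B_k$. Since $Q_k\ge0$,
$$Q_kB_{k-1}\le(1+\lambda_k)\big[(1-3\lambda_k)B_k-\lambda_kD_k\big]\le B_k-\lambda_k(B_k+D_k).$$
Also $Q_k\Pi_{k-1}\mathbf 1=(1-4\lambda_k)\Pi_{k-1}\mathbf 1\le(1-\lambda_k)\Pi_k\mathbf 1$. The claim follows by induction, with $C'=C\max\{1,8/\mu\}$. □

### 5.2 Proof of Lemma 2.2

For $0<\tau\le\mu/c_L^2$, strong convexity and Lipschitz continuity give
$$\|z-\tau\nabla L_j(\beta^*+z)\|^2\le(1-\tau\mu)\|z\|^2 .$$
Taking $\tau=\gamma_k/m_{jj}$, every stacked vector $z$ satisfies
$$\|(Mz)_j-\gamma_k\nabla L_j(\beta^*+z_j)\|\le\sum_l(Q_k)_{jl}\|z_l\| .\tag{5.1}$$
Let $x_k=\max_j\mathbb E\|\Delta_{j,k}\|^2$. By (5.1), Jensen's inequality and (2.2),
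$$x_k\le(1-4\lambda_k)x_{k-1}+C\gamma_k^2(1+x_{k-1})/\varepsilon .$$
Since $\gamma_k\le c_*\varepsilon$, the sequence $x_k$ is bounded. Thus $\mathbb E\|\xi_{j,k}\|^2\le C/\varepsilon$.

Define $y_0=0$ and $y_k=(1-\lambda_k)My_{k-1}-\gamma_k\xi_k$. Orthogonality of the noise and (2.3) give
$$\mathbb E\|y_{j,k}\|^2\le\frac{C\gamma_k^2}{\varepsilon}\sum_{q\ge0}\frac{\|e_j^TM^q\|^2}{(1+\lambda_k)^q}\le CD_{j,k}.$$
The same bound holds for $(My_k)_j$, because $\|e_j^TM^{q+1}\|\le\|e_j^TM^q\|$.

The difference $z_k=\Delta_k-y_k$ satisfies
$$z_{j,k}=(Mz_{k-1})_j-\gamma_k\nabla L_j(\beta^*+z_{j,k-1}+y_{j,k-1})+\lambda_k(My_{k-1})_j .$$
By (5.1) and Lipschitz continuity,
$$\|z_{j,k}\|\le\sum_l(Q_k)_{jl}\|z_{l,k-1}\|+4\lambda_k\cdot C\big(\|y_{j,k-1}\|+\|(My_{k-1})_j\|\big).$$
The weights $(Q_k)_{jl}$ and $4\lambda_k$ sum to one. By Jensen's inequality, the vector $a_k=(\mathbb E\|z_{j,k}\|^2)_j$ therefore satisfies $a_k\le Q_ka_{k-1}+C\gamma_kD_k$. Lemma 2.1 gives the first bound. The second follows from $d_j\le1$. □

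### 5.3 Proof of Lemma 2.3

The order of $V$ follows from Assumption 2.1 (ii) and (iv). Put $\zeta_{j,k}=\nabla\ell_j(\beta^*;O_{j,k})/(K\pi_{j,k})$. Given $\mathcal F_{k-1}$, the differences $\xi_{j,k}-\zeta_{j,k}$ are centered and independent over $j$. Their second moments are at most $C\mathbb E\|\Delta_{j,k-1}\|^2/\varepsilon$. By Doob's inequality, we may replace $\xi$ by $\zeta$.

Order the variables $u_j^T\zeta_{j,k}/\sqrt V$ first by $k$ and then by $j$. They form a martingale difference array. By the martingale functional central limit theorem [11, Theorem 3.2], it suffices to check the Lindeberg condition and that the conditional variances through round $s+\lfloor Nr\rfloor$ sum to $r+o_p(1)$.

By Assumption 2.1 (iii), there is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that
$$\big\|\mathbb E[\zeta_{j,k}\zeta_{j,k}^T\mid\mathcal F_{k-1}]-\Omega_j\big\|\le\frac C\varepsilon\Big(|\varepsilon_k/\varepsilon-1|+\omega(\|\bar\beta_{j,k-1}-\beta^*\|)\Big).$$
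For every $\tau>0$ we have $\mathbb E\,\omega(\|Y\|)\le\omega(\tau)+C\tau^{-2}\mathbb E\|Y\|^2$. The hypothesis of the lemma now shows that the total error in the conditional variances, before normalization, is $o(V)$ in $L^1$.

Finally, for $\delta>0$ the event $|u_j^T\zeta_{j,k}|>\delta\sqrt V$ implies $\|\nabla\ell_j(\beta^*;O_{j,k})\|>c\delta\sqrt{N\varepsilon}$. The Lindeberg sum is therefore at most
$$C\sup_j\mathbb E^r\big[\|G_j\|^21\{\|G_j\|>c\delta\sqrt{N\varepsilon}\}\big],$$
which tends to zero by uniform integrability. □
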